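# Extremality of the Fréchet and proximal subdifferentials in the perturbed distance formula

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang, Li and Xu proved the formula $\partial d_S^J(x)=\partial(J+\delta_S)(x)\cap\mathbb B^*$ for the Fréchet and proximal subdifferentials when $J$ is center Lipschitz at $x$ with constant less than one. We determine which other subdifferentials can be used in a Banach space of dimension at least two. We consider *elementary* subdifferentials: those that are local, lie in the Gâteaux subdifferential, and obey the Fermat, affine and minimum rules. Among those satisfying the formula, the Fréchet subdifferential is the largest, and the only one containing the derivatives of all $C^1$ functions. The proximal subdifferential is the smallest one containing the derivatives of quadratic polynomials. The elementary subdifferentials satisfying the formula for every equivalent norm are exactly those defined by dilation-invariant families of remainder moduli, and we characterize the norms that force this conclusion on their own. For the $C^k$ viscosity subdifferential with $k\ge2$, the formula holds exactly in spaces isomorphic to a Hilbert space.

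**Keywords** Perturbed distance function · Fréchet subdifferential · Proximal subdifferential · Viscosity subdifferential · Center Lipschitz condition

**Mathematics Subject Classification** 49J52 · 46B20 · 46N10

## 1 Introduction

Throughout, $X$ is a real Banach space with $\dim X\ge2$, and $\mathbb B^*$ is the closed unit ball of $X^*$. A nonempty closed set $S\subset X$ and a lower semicontinuous function $J:S\to\mathbb R$ determine the perturbed distance function
$$d_S^J(z)=\inf_{y\in S}\{\|z-y\|+J(y)\}.$$
Write $J+\delta_S$ for the extension of $J$ by $+\infty$. Wang, Li and Xu [15, Theorems 3.2 and 3.3] proved that
$$\partial d_S^J(x)=\partial(J+\delta_S)(x)\cap\mathbb B^* \tag{F}$$
for the Fréchet subdifferential $\partial^F$ and the proximal subdifferential $\partial^P$, under the following hypothesis on $x\in S$.

**(H)** We have $d_S^J(x)=J(x)$, every minimizing sequence for $d_S^J(x)$ converges to $x$, and for some $L<1$ the inequality $|J(y)-J(x)|\le L\|y-x\|$ holds for all $y\in S$ near $x$.

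The case $J=0$ goes back to Kruger, Ioffe, and Bounkhel and Thibault (see [4,7,10]). Later work treats limiting subdifferentials [11,14], as well as minimal time functions and more general infimal convolutions [6,9,13,16]. Closest to our question is Nam's theorem [13, Theorem 3.1], which gives (F) for every Hölder subdifferential. Mohammadi and Mordukhovich [12] obtained a Dini–Hadamard version for $J=0$ and special sets $S$. They also noted that the underlying identity for subderivatives can fail in Hilbert spaces.

These results concern particular subdifferentials. Here we regard (F) as an equation whose unknown is $\partial$. The axiomatic treatment of subdifferentials is well established (see [1] and, for characterizations of the approximate subdifferential, [8]), but we know of no earlier converse to (F).

We work with the elementary subdifferentials of Definition 2.1. They include the Gâteaux, Hadamard, weak Hadamard, Fréchet, Hölder and proximal subdifferentials. Theorem 3.1 shows that the two subdifferentials chosen in [15] are the extreme possibilities: if an elementary $\partial$ contains the derivatives of quadratic polynomials and satisfies (F), then
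$$\partial^P\subset\partial\subset\partial^F .$$
It suffices to assume (F) for $L$-Lipschitz perturbations, with one arbitrarily small $L>0$. Theorem 3.2 settles the same question for the $C^k$ viscosity subdifferentials.

Theorem 3.3 shows that all elementary solutions of (F) for center Lipschitz perturbations are defined by families of remainder moduli if and only if the norm has the following property.

**(G)** There are norm-one functionals $\psi_1,\dots,\psi_m$ and $c>0$ such that $\max_i\|\psi_i+y^*\|\ge1+c\|y^*\|$ for all $y^*\in X^*$.

This holds in finite dimensions and in $C(K)$, $c_0$ and $L_1[0,1]$. It fails in $L_p[0,1]$ for $1<p<\infty$. Since every Banach space can be renormed to satisfy (G), we obtain a complete list of the elementary subdifferentials that satisfy (F) in all equivalent norms. Example 3.1 shows that the lower bound and this classification both fail if (F) is required only for $J=0$.

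## 2 Preliminaries

Let $\mathcal F$ be the set of proper lower semicontinuous functions $X\to\mathbb R\cup\{+\infty\}$. For $f\in\mathcal F$ finite at $x$ and $\psi\in X^*$, the *remainder* is
$$r(y)=f(x+y)-f(x)-\psi(y).$$
Thus $\psi\in\partial^Ff(x)$ means that $\liminf_{y\to0}r(y)/\|y\|\ge0$, and $\psi\in\partial^Pf(x)$ means that $r\ge-\sigma\|\cdot\|^2$ near $0$ for some $\sigma>0$.

If $\beta$ is a family of bounded sets covering $X$, then $\psi\in\partial^\beta f(x)$ means that
$$\liminf_{t\downarrow0}\ \inf_{v\in W}r(tv)/t\ge0\quad\text{for all }W\in\beta$$
(cf. [3]). Finite, compact and weakly compact sets give the Gâteaux subdifferential $\partial^G$, the Hadamard subdifferential and the weak Hadamard subdifferential, respectively.

**Definition 2.1** An *elementary subdifferential* assigns a set $\partial f(x)\subset X^*$ to each $f\in\mathcal F$ and each point $x$ where $f$ is finite, subject to the following rules for $f,g\in\mathcal F$.

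- **(E1)** $0\in\partial0(0)$, and $\partial f(x)\subset\partial^Gf(x)$.
- **(E2)** If $g(y)=\lambda f(y+a)+\psi(y)+b$ for $y$ near $x$, where $\lambda>0$, $a\in X$, $\psi\in X^*$ and $b\in\mathbb R$, then $\partial g(x)=\lambda\partial f(x+a)+\psi$.
- **(E3)** If $f(x)=g(x)$, then $\partial\min\{f,g\}(x)=\partial f(x)\cap\partial g(x)$.

Given such a $\partial$, let $\mathcal N$ be the class of functions $g:X\setminus\{0\}\to[-\infty,+\infty]$ that majorize, near $0$, some $f\in\mathcal F$ with $f(0)=0$ and $0\in\partial f(0)$. Then:

- **(N1)** $0\in\mathcal N$, and $\liminf_{t\downarrow0}g(tv)/t\ge0$ for all $g\in\mathcal N$ and $v\ne0$;
- **(N2)** $\mathcal N$ is stable under positive multiples, finite minima, and passing to a function that is larger near $0$.

Moreover,
$$\psi\in\partial f(x)\iff r\in\mathcal N. \tag{2.1}$$
Indeed, by (E2) the left side says that $0\in\partial r(0)$, which gives $r\in\mathcal N$. Conversely, if $r\ge h$ near $0$, with $h\in\mathcal F$ and $h(0)=0$, then $\partial h(0)=\partial\min\{r,h\}(0)\subset\partial r(0)$. It is also immediate that any class satisfying (N1) and (N2) defines an elementary subdifferential through (2.1).

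**Definition 2.2** A *modulus* is a nondecreasing function $\omega:(0,\infty)\to[0,+\infty]$ with $\omega(t)=o(t)$ as $t\downarrow0$. A *scale* is a nonempty family $\Omega$ of moduli that is stable under sums and under $\omega\mapsto\omega(2\,\cdot)$. We write $\psi\in\partial^\Omega f(x)$ if, for some $\omega\in\Omega$,
$$r(y)\ge-\omega(\|y\|)\quad\text{for all small }y\ne0.$$
Subdifferentials of the form $\partial^\Omega$ are called *radial*.

Radial subdifferentials are elementary and do not change under equivalent renorming. The scale of all moduli gives $\partial^F$, and the scale $\{\sigma t^2:\sigma>0\}$ gives $\partial^P$.

For $\psi\in\mathbb B^*$ put $p_\psi(k)=\|k\|-\psi(k)\ge0$. If $0\in S$ and $d_S^J(0)=J(0)=0$, the two remainders occurring in (F) are related by
$$d_S^J(z)-\psi(z)=\inf_{y}\{f(y)+p_\psi(z-y)\},\qquad f=J+\delta_S-\psi. \tag{2.2}$$
The function $d_S^J$ is then $1$-Lipschitz and minorizes $J+\delta_S$. So for an elementary subdifferential the inclusion $\subset$ in (F) is automatic.

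The next statement follows from the argument of [15, Lemmas 3.1 and 3.3], which was used for power moduli in [13].

**Proposition 2.1** *Assume* (H) *with $x=0$ and $J(0)=0$. There is $\kappa\ge1$ such that, for small $z$, the infimum in* (2.2) *may be restricted to $\|y\|\le\kappa\|z\|$. Consequently every radial subdifferential satisfies* (F) *under* (H).

*Proof* Comparison with $y=0$ shows that only points $y\in S$ with $\|z-y\|+J(y)\le\|z\|$ matter. They satisfy $\|y\|+J(y)\le2\|z\|$. By (H) they tend to $0$ uniformly as $z\to0$, and so $(1-L)\|y\|\le2\|z\|$ for small $z$. Take $\kappa=2/(1-L)$. If $f\ge-\omega(\|\cdot\|)$ near $0$, then $d_S^J-\psi\ge-\omega(\kappa\|\cdot\|)$ near $0$. □

**Lemma 2.1** *For each $\eta>0$ there is $N$ such that any $y,z$ with $0<\|z\|\le\|y\|\le2\|z\|$ are joined by nonzero points $y=y_0,\dots,y_N=z$ satisfying $\|y_{j+1}-y_j\|\le\eta\|y_j\|$.*

*Proof* Assume $\|y\|=1$. The unit circle of a normed plane has length at most $8$. Follow such a circle from $y$ to $z/\|z\|$, and then move radially to $z$. This path can be chosen of length at most $9/2$, and its points have norm at least $1/2$. Divide it into $N\ge9/\eta$ equal parts. □

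## 3 Subdifferentials satisfying the perturbed distance formula

Fix $L\in(0,1)$ and put $\ell=L/3$. We call $(S,J,x)$, with $x\in S$, *$L$-Lipschitz data* if $J$ is $L$-Lipschitz on $S$. We call it *center $L$-Lipschitz data* if $|J(y)-J(x)|\le L\|y-x\|$ for all $y\in S$. The first condition implies the second. The second implies (H), since
$$\|y-x\|+J(y)\ge J(x)+(1-L)\|y-x\|.$$

### 3.1 The Lipschitz case

Given an elementary $\partial$, call a set $A\subset X\setminus\{0\}$ *negligible* if some $g\in\mathcal N$ satisfies $g(y)\le-\|y\|$ for all small $y\in A$.

**Lemma 3.1** *Let $\partial$ be elementary and satisfy* (F) *for all $L$-Lipschitz data. If $A$ is negligible, then so is*
$$A'=\{z:\ \|z-y\|\le\tfrac L2\|y\|\text{ for some }y\in A\}.$$

*Proof* There is $f\in\mathcal F$ with $f(0)=0$ and $0\in\partial f(0)$ such that the closed set $S=\{y:f(y)\le-\|y\|\}$ contains all small points of $A$. Note that $0\in S$. Let $J=-L\|\cdot\|$ on $S$. Since $J+\delta_S\ge Lf$, we have $0\in\partial(J+\delta_S)(0)$, and (F) gives $d_S^J\in\mathcal N$.

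Let $z\in A'$ be small, with corresponding point $y\in A$. Then $\|y\|/2\le\|z\|\le3\|y\|/2$. Hence $y\in S$ and
$$d_S^J(z)\le\|z-y\|-L\|y\|\le-\tfrac L3\|z\|.$$
The function $(3/L)d_S^J$ shows that $A'$ is negligible. □

The following example converts a remainder that depends on one coordinate into a remainder on an entire half-space.

**Lemma 3.2** *Let $\|\psi\|=\|u\|=\psi(u)=1$. Let $\theta\in C^1(\mathbb R)$ be even with $\theta(0)=0$, and choose $\rho>0$ with $|\theta'|\le1$ on $[-\rho,\rho]$. Put*
$$S=\{h-\ell\|h\|u:\ h\in\ker\psi,\ \|h\|\le\rho\},\qquad J=(\psi-\theta\circ\psi)|_S .$$
*Then $(S,J,0)$ are $L$-Lipschitz data, and*
$$d_S^J(h+su)\le s-\theta(\ell\|h\|)\qquad(h\in\ker\psi,\ \|h\|\le\rho,\ s\ge0). \tag{3.1}$$

*Proof* The set $S$ is the graph of a continuous function over a closed ball of $\ker\psi$, so it is closed. If $y,y'\in S$ correspond to $h,h'$, then
$$|\psi(y-y')|\le\ell\|h-h'\|,\qquad\|y-y'\|\ge(1-\ell)\|h-h'\|.$$
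Thus $J$ has Lipschitz constant at most $2\ell/(1-\ell)\le L$. For $y=h-\ell\|h\|u$ we have $\|h+su-y\|=s+\ell\|h\|$ and $J(y)=-\ell\|h\|-\theta(\ell\|h\|)$. Adding these gives (3.1). □

**Theorem 3.1** *Let $\partial$ be an elementary subdifferential satisfying* (F) *for all $L$-Lipschitz data, for some $L\in(0,1)$.*

1. *We have $\partial\subset\partial^F$.*
2. *If $0\in\partial(-\psi^2)(0)$ for every $\psi\in X^*$, then $\partial^P\subset\partial$.*
3. *If $\varphi'(0)\in\partial\varphi(0)$ for every $\varphi\in C^1(X)$, then $\partial=\partial^F$.*

*Proof* (1) Let $g\in\mathcal N$ and $\varepsilon>0$. The set $A=\{y\ne0:g(y)\le-\varepsilon\|y\|\}$ is negligible. Suppose that it contains a sequence $y_n\to0$, and fix a unit vector $v$. Take $N$ from Lemma 2.1 with $\eta=L/2$. Applying Lemma 3.1 $N$ times produces a negligible set containing all the points $\|y_n\|v$. This contradicts (N1). Hence $g(y)>-\varepsilon\|y\|$ for all small $y\neq0$, which proves (1).

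For (2) and (3), take $\psi,u,\theta$ as in Lemma 3.2, with $\theta$ nondecreasing on $[0,\infty)$. We claim that
$$-\theta\circ\psi\in\mathcal N\quad\Longrightarrow\quad-\theta(\tfrac\ell2\|\cdot\|)\in\mathcal N. \tag{3.2}$$
For the data of that lemma, $J+\delta_S-\psi\ge-\theta\circ\psi$. So (F) gives $g_+:=d_S^J-\psi\in\mathcal N$. Replacing $(\psi,u)$ by $(-\psi,-u)$ gives a second function $g_-\in\mathcal N$. For small $z=h+su$, with $h\in\ker\psi$ and $s\in\mathbb R$, inequality (3.1) yields
$$\min\{g_+,g_-,-\theta\circ\psi\}(z)\le-\max\{\theta(\ell\|h\|),\theta(|s|)\}\le-\theta(\tfrac\ell2\|z\|).$$
Now (3.2) follows from (N2).

(2) Apply (3.2) with $\theta(t)=t^2$, and take positive multiples.

(3) Let $\omega$ be any modulus. Put
$$\alpha(t)=\min\Big\{1,\sup_{0<s\le t}\frac{\omega(2s/\ell)}s\Big\},\qquad\tilde\alpha(t)=\frac1t\int_t^{2t}\alpha,\qquad\theta(t)=\int_0^{2|t|}\tilde\alpha .$$
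The function $\tilde\alpha$ is continuous and nondecreasing, majorizes $\alpha$, and tends to $0$ at $0$. Hence $\theta$ is even and $C^1$, and $\theta(t)\ge t\alpha(t)\ge\omega(2t/\ell)$ for small $t>0$. By hypothesis $-\theta\circ\psi\in\mathcal N$, so (3.2) gives $-\omega(\|\cdot\|)\in\mathcal N$. Thus $\partial^F\subset\partial$, and (1) gives equality. □

**Corollary 3.1** *The subdifferential $\partial^\beta$ satisfies* (F) *for all $L$-Lipschitz data if and only if $\partial^\beta=\partial^F$. For the Gâteaux subdifferential this never happens. For the Hadamard subdifferential it happens exactly when $\dim X<\infty$, and for the weak Hadamard subdifferential exactly when $X$ is reflexive.*

*Proof* Since $\partial^\beta$ is elementary and contains $\partial^F$, the first assertion follows from Theorem 3.1(1) and Proposition 2.1. Equality holds when the unit ball belongs to $\beta$.

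In the remaining cases choose distinct unit vectors $v_n$. In the Hadamard case choose them without a convergent subsequence, and in the weak Hadamard case without a weakly convergent subsequence. Put $f(v_n/n)=-1/n$ and $f=0$ elsewhere. Then $f\in\mathcal F$ and $0\notin\partial^Ff(0)$.

Suppose that $f(t_jw_j)\le-\varepsilon t_j$, with $\varepsilon>0$, $t_j\downarrow0$ and $w_j\in W\in\beta$. Then $\|w_j\|\ge\varepsilon$ and $w_j/\|w_j\|=v_{n_j}$ with $n_j\to\infty$. This contradicts the choice of $(v_n)$, by the Eberlein–Šmulian theorem in the weak case. Hence $0\in\partial^\beta f(0)$. □

For $1\le k\le\infty$, the *viscosity subdifferential* $\partial_kf(x)$ consists of the derivatives $\varphi'(x)$, where $\varphi$ is $C^k$ near $x$ and $f-\varphi$ has a local minimum at $x$. The next theorem does not require $\partial_k$ to be elementary. Recall that a *bump* is a nonzero function with bounded support.

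**Theorem 3.2** *Let $L\in(0,1)$.*

1. *The subdifferential $\partial_1$ satisfies* (F) *for all $L$-Lipschitz data if and only if $X$ has a Lipschitz $C^1$ bump.*
2. *For $2\le k\le\infty$, the subdifferential $\partial_k$ satisfies* (F) *for all $L$-Lipschitz data if and only if $X$ is isomorphic to a Hilbert space.*

*Proof* Suppose that (F) holds, and use Lemma 3.2 with $\theta(t)=t^2$. The test function $\psi-\psi^2$ shows that $\psi\in\partial_k(J+\delta_S)(0)$. So near $0$ the function $d_S^J$ has a $C^k$ minorant $\varphi$ with $\varphi(0)=0$. For $h\in\ker\psi$ define $Q(h+su)=s^2-\varphi(h)$. Then $Q$ is $C^k$ near $0$, and (3.1) gives
$$Q(0)=0,\qquad Q(z)\ge\tfrac12\ell^2\|z\|^2\quad\text{near }0. \tag{3.3}$$

If $k\ge2$, Taylor's formula gives $Q''(0)(z,z)\ge\ell^2\|z\|^2$ for all $z$. Thus $Q''(0)$ is an inner product defining an equivalent norm.

If $k=1$, choose $\tau>0$ such that (3.3) holds and $Q'$ is bounded for $\|z\|<2\tau$. Take a smooth function $\chi$ with $\chi(0)=1$ and $\chi=0$ on $[\ell^2\tau^2/2,\infty)$. The function $\chi\circ Q$ on this ball, extended by zero, is a Lipschitz $C^1$ bump.

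For the converses it suffices, by Proposition 2.1, to identify $\partial_k$. If $X$ has an equivalent Hilbert norm, its square serves as a test function, so $\partial_k=\partial^P$ for $k\ge2$.

If $X$ has a Lipschitz $C^1$ bump, then $\partial_1=\partial^F$. This is standard (cf. [5, Chapter VIII]), and we recall a proof. From the bump one obtains a Lipschitz $C^1$ function $b:X\to[0,1]$ that vanishes near $0$ and equals $1$ for $\|z\|\ge1$. Given a modulus $\omega$, put
$$\Theta(z)=\sum_{n\ge n_0}\omega(2^{1-n})\,b(2^nz),$$
with $n_0$ large. The series converges uniformly. The derivatives of its terms tend uniformly to zero and are supported in annuli of bounded overlap, so their series also converges uniformly. Hence $\Theta$ is $C^1$, with $\Theta(0)=0$, $\Theta'(0)=0$ and $\Theta\ge\omega(\|\cdot\|)$ near $0$. This supplies the required test function. □

### 3.2 The center Lipschitz case

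We first express (G) in terms of $X$. For a list $\Psi=(\psi_1,\dots,\psi_m)$ of norm-one functionals and $C\ge1$, put
$$q_{\Psi,C}(z)=\inf\Big\{\sum_ip_{\psi_i}(k_i):\ \sum_ik_i=z,\ \sum_i\|k_i\|\le C\|z\|\Big\}.$$
This function is positively homogeneous. It does not increase when the list is extended or $C$ is increased.

**Lemma 3.3** *Property* (G) *holds if and only if $q_{\Psi,C}\equiv0$ for some $\Psi$ and $C$.*

*Proof* Suppose that $q_{\Psi,C}\equiv0$, and let $M=\max_i\|\psi_i+y^*\|$. Then
$$y^*(k_i)\le(M-1)\|k_i\|+p_{\psi_i}(k_i).$$
Summing over nearly optimal decompositions of unit vectors gives $\|y^*\|\le C\max\{M-1,0\}$. This proves (G) with $c=1/C$.

Conversely, assume (G). For $\varepsilon>0$ consider the continuous sublinear function
$$\nu(z)=\inf\Big\{\sum_i\big(\|k_i\|+\varepsilon^{-1}p_{\psi_i}(k_i)\big):\ \sum_ik_i=z\Big\}.$$
A linear functional $y^*\le\nu$ satisfies $\|\psi_i+\varepsilon y^*\|\le1+\varepsilon$ for every $i$, so $\|y^*\|\le1/c$. By the Hahn–Banach theorem, $\nu\le\|\cdot\|/c$. With $C=1+1/c$ it follows that $q_{\Psi,C}(z)\le\varepsilon C\|z\|$. Let $\varepsilon\downarrow0$. □

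A *cost* is a function $a(y,z)\in[0,+\infty]$ of two nonzero vectors. Given an elementary $\partial$, call $a$ *admissible* if, for each $g\in\mathcal N$, the function
$$T_ag(z)=\inf\{g(y)+a(y,z):\ y\neq0,\ a(y,z)<\infty\}$$
belongs to $\mathcal N$. Put $(a*b)(y,z)=\inf_{w\ne0}\{a(y,w)+b(w,z)\}$. Then
$$T_{\min\{a,b\}}g=\min\{T_ag,T_bg\},\qquad T_{a*b}g=T_bT_ag.$$
Hence finite minima and finite $*$-products of admissible costs are admissible.

In the next two lemmas, $\partial$ is elementary and satisfies (F) for all center $L$-Lipschitz data.

**Lemma 3.4** *For $\|\psi\|=1$, the following cost is admissible:*
$$a_\psi(y,z)=\begin{cases}p_\psi(z-y)&\text{if }|\psi(y)|\le\ell\|y\|\text{ and }\|y\|\le2\|z\|,\\+\infty&\text{otherwise.}\end{cases}$$

*Proof* Let $g\in\mathcal N$. Choose a local minorant $f\in\mathcal F$ of $g$ with $f(0)=0$ and $0\in\partial f(0)$, and replace it by $\min\{f,0\}$. By Theorem 3.1(1), there is $\rho>0$ such that $f(y)\le g(y)$ and $-\ell\|y\|\le f(y)\le0$ for $0<\|y\|\le\rho$. Put
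$$S=\{y:\|y\|\le\rho,\ |\psi(y)|\le\ell\|y\|\},\qquad J=(f+\psi)|_S.$$
These are center $L$-Lipschitz data at $0$, and $J+\delta_S-\psi\ge f$. Thus (F) gives $d_S^J-\psi\in\mathcal N$. By (2.2), this function minorizes $T_{a_\psi}g$ for $0<\|z\|\le\rho/2$. □

The cost $a_\psi$ only allows moves that start near $\ker\psi$. To remove this restriction, we carry the starting point to $\ker\psi$ through finitely many hyperplanes, make the move there, and return.

**Lemma 3.5** *For $\|\psi\|=1$ there are an admissible cost $e_\psi$ and $\eta\in(0,1)$ such that*
$$e_\psi(y,y+k)\le p_\psi(k)\quad\text{whenever }y\ne0\text{ and }\|k\|\le\eta\|y\|.$$

*Proof* Let $\gamma=\ell/3<1/8$. Since $\dim X\ge2$, there are norm-one functionals $\xi_0=\psi,\xi_1,\dots,\xi_n=-\psi$ with $\|\xi_{j+1}-\xi_j\|\le\gamma$. Let $a$ be the minimum of the costs $a_{\pm\xi_j}$, and let $e_\psi$ be the minimum of the $*$-powers of $a$ of orders $1,\dots,2n+3$. This cost is admissible. Put $\eta=\gamma(1-2\gamma)^{n+1}$.

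Fix $y\ne0$, $\|k\|\le\eta\|y\|$ and $\varepsilon\in(0,1)$. Choose $u_j$ with $\xi_j(u_j)=1$ and $\|u_j\|\le1+\varepsilon$. The numbers $\xi_j(y)$ pass from $\psi(y)$ to $-\psi(y)$ in steps of size at most $\gamma\|y\|$. So $|\xi_i(y)|\le\gamma\|y\|$ for some $i$. Define
$$y_{i+1}=y,\qquad y_j=y_{j+1}-\xi_j(y_{j+1})u_j\quad(j=i,\dots,0).$$
For $0\le j\le i$ we have
$$\xi_j(y_j)=0,\qquad|\xi_j(y_{j+1})|\le\gamma\|y_{j+1}\|,\qquad\|y_j-y_{j+1}\|\le2\gamma\|y_{j+1}\|. \tag{3.4}$$
For $j<i$, the middle inequality follows from $\xi_{j+1}(y_{j+1})=0$. The last inequality and the choice of $\eta$ give $\|k\|\le\gamma\|y_j\|$ for $0\le j\le i+1$.

Consider the chain
$$y=y_{i+1}\to\cdots\to y_0\to y_0+k\to\cdots\to y_{i+1}+k=y+k.$$
It has at most $2n+3$ steps. In each step, the ratio of the initial norm to the final norm is at most $\frac98\cdot\frac54\cdot\frac87<2$. Since $\psi(y_0)=0$, the middle step has $a$-cost at most $p_\psi(k)$.

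Every other step is $y_{j+1}\to y_j$ or $y_j+k\to y_{j+1}+k$. Its initial point $w$ satisfies $|\xi_j(w)|\le\ell\|w\|$. In the first case this follows from (3.4), and in the second from
$$|\xi_j(y_j+k)|\le\|k\|\le\frac\gamma{1-\gamma}\|y_j+k\|.$$
The displacement is $su_j$ with $|s|\le2^n\|y\|$. Choosing the sign according to that of $s$, we see that the step costs at most
$$p_{\pm\xi_j}(su_j)=|s|(\|u_j\|-1)\le\varepsilon2^n\|y\|.$$
Hence $e_\psi(y,y+k)\le p_\psi(k)+(2n+2)2^n\varepsilon\|y\|$. The cost $e_\psi$ does not depend on $\varepsilon$, so we may let $\varepsilon\downarrow0$. □

**Theorem 3.3** *Let $L\in(0,1)$.*

1. *If the norm has property* (G), *then an elementary subdifferential satisfies* (F) *for all center $L$-Lipschitz data if and only if it is radial.*
2. *If the norm fails* (G), *then there is a nonradial elementary subdifferential $\partial$, with $\partial^P\subset\partial\subset\partial^F$, that satisfies* (F) *whenever* (H) *holds.*

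*Proof* (1) Sufficiency is Proposition 2.1. For necessity, take $\Psi$ and $C$ from Lemma 3.3, and let $\eta$ work in Lemma 3.5 for all of $\psi_1,\dots,\psi_m$. The cost $e=e_{\psi_1}*\cdots*e_{\psi_m}$ is admissible.

Suppose that $y\neq0$ and $\|z-y\|\le\eta\|y\|/(2C)$. We can write $z-y=\sum k_i$ with $\sum\|k_i\|\le\eta\|y\|/2$ and with $\sum p_{\psi_i}(k_i)$ arbitrarily small. The points $w_i=y+k_1+\dots+k_i$ have norm at least $\|y\|/2$, so $\|k_i\|\le\eta\|w_{i-1}\|$. Therefore $e(y,z)=0$. By Lemma 2.1, some $*$-power $E$ of $e$ satisfies
$$E(y,z)=0\quad\text{whenever }0<\|z\|\le\|y\|\le2\|z\|.$$

Next fix $\psi,u$ with $\|\psi\|=\|u\|=\psi(u)=1$. If $0<\|y\|\le\|z\|$, choose $h\in\ker\psi$ with $\|h\|=\|y\|$, and then $s\ge0$ with $\|h+su\|=\|z\|$. The chain $y\to h\to h+su\to z$ shows that $(E*a_\psi*E)(y,z)=0$. Thus the admissible cost
$$b=\min\{E,\,E*a_\psi*E\}$$
vanishes whenever $0<\|y\|\le2\|z\|$.

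For $g\in\mathcal N$ put
$$\omega_g(t)=\sup_{0<\|y\|\le t}\max\{-g(y),0\}.$$
This is a modulus by Theorem 3.1(1). Since $T_b\min\{g,0\}\le-\omega_g(2\|\cdot\|)$, we obtain
$$-\omega_g(2\|\cdot\|)\in\mathcal N. \tag{3.5}$$

Let $\Omega$ be the set of moduli $\omega$ with $-\omega(\|\cdot\|)\in\mathcal N$. It contains $0$. It is stable under sums by (N2), because $\omega+\omega'\le2\max\{\omega,\omega'\}$. It is stable under $\omega\mapsto\omega(2\,\cdot)$ by (3.5) applied to $g=-\omega(\|\cdot\|)$. So $\Omega$ is a scale, and $\partial^\Omega\subset\partial$. Finally, each $g\in\mathcal N$ majorizes $-\omega_g(\|\cdot\|)$, and $\omega_g\in\Omega$ by (3.5). Hence $\partial=\partial^\Omega$.

(2) Let $\mathcal N_0$ consist of the functions $g$ with the following two properties:

- (i) $\liminf_{z\to0}g(z)/\|z\|\ge0$;
- (ii) there are $\sigma>0$, $\Psi$ and $C$ such that $q_{\Psi,C}(z)=o(\|z\|)$ as $z\to0$ within the set $\{z:g(z)<-\sigma\|z\|^2\}$.

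Condition (ii) holds vacuously if this set does not accumulate at $0$. The class $\mathcal N_0$ satisfies (N1) and (N2); for a minimum, concatenate the two lists and take the larger constants. It therefore defines an elementary $\partial$, and $\partial^P\subset\partial\subset\partial^F$.

To verify (F), assume (H) with $x=0$ and $J(0)=0$. Let $\psi\in\mathbb B^*$ and suppose that $f=J+\delta_S-\psi$ belongs to $\mathcal N_0$, with parameters $\sigma,\Psi,C$. By Proposition 2.1, $g=d_S^J-\psi$ satisfies (i).

If $z\neq0$ is small and $g(z)<-\sigma\kappa^2\|z\|^2$, the same proposition gives a point $y$ with
$$\|y\|\le\kappa\|z\|,\qquad f(y)+p_\psi(z-y)<-\sigma\kappa^2\|z\|^2.$$
Then $y\ne0$ and $f(y)<-\sigma\|y\|^2$, so $q_{\Psi,C}(y)=o(\|z\|)$. Also $p_\psi(z-y)\le-f(y)=o(\|z\|)$, by (i) for $f$.

If $\|\psi\|=1$, put $\psi'=\psi$. Otherwise let $\psi'$ be any norm-one functional, and note that $p_{\psi'}\le2p_\psi/(1-\|\psi\|)$. With $\Psi'=(\Psi,\psi')$ and $C'=C\kappa+\kappa+1$, we get
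$$q_{\Psi',C'}(z)\le q_{\Psi,C}(y)+p_{\psi'}(z-y)=o(\|z\|).$$
Thus $g\in\mathcal N_0$, and (F) holds.

It remains to show that $\partial$ is not radial. Take $\|\psi\|=\|u\|=\psi(u)=1$. Define $g(tu)=-t^{3/2}$ for $t\ge0$, and $g=0$ elsewhere. Then $g\in\mathcal F$, and $g\in\mathcal N_0$ with $\Psi=(\psi)$ and $C=1$.

If $\partial=\partial^\Omega$, some $\omega\in\Omega$ majorizes $t^{3/2}$ near $0$. Then $-\|\cdot\|^{3/2}\in\mathcal N_0$. By (ii), some $q_{\Psi,C}$ is $o(\|z\|)$ as $z\to0$ without restriction, and so it vanishes identically by homogeneity. Lemma 3.3 now gives (G), a contradiction. □

**Corollary 3.2** *For an elementary subdifferential $\partial$ on any Banach space of dimension at least two, the following are equivalent.*

1. *For every equivalent norm,* (F) *holds under* (H).
2. *For every equivalent norm there is $L\in(0,1)$ such that* (F) *holds for all center $L$-Lipschitz data.*
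3. *$\partial$ is radial.*

*Proof* Only (2)⇒(3) remains to be shown. Write $X=\ker\psi\oplus\mathbb Ru$ with $\psi(u)=1$, and give $h+su$ the norm $\max\{\|h\|,|s|\}$. The dual norm satisfies $\max_\pm\|\pm\psi+y^*\|=1+\|y^*\|$. So (G) holds, and Theorem 3.3(1) applies. □

*Remark 3.1* Every norm on a finite-dimensional space has property (G): take functionals norming the vectors $\pm e_i$ of a normalized basis. In $C(K)$ and $c_0$, take a point evaluation and its negative. In $L_1[0,1]$, take the constants $\pm1$. For a pair $\pm\psi$, property (G) says that $\psi$ is a unitary of $X^*$ in the geometric sense of [2].

On the other hand, (G) fails if $\dim X=\infty$ and the dual norm is Gâteaux differentiable off the origin. Indeed, its derivatives at $\psi_1,\dots,\psi_m$ then annihilate a common $y^*\ne0$.

*Remark 3.2* The limiting and Clarke subdifferentials are not elementary. In finite dimensions the limiting subdifferential satisfies (F) for $L$-Lipschitz data [14, Theorem 5.5], so Theorem 3.1 does need a restriction on $\partial$. For center $L$-Lipschitz data, however, (F) fails for both, in every $X$.

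To see this, let $U=\bigcup_{n\ge n_0}(2^{-n},2^{-n}+8^{-n})$ and $D(t)=\int_0^t\mathbf 1_U$. Choose $n_0\ge1$ so large that $|D(t)|\le L|t|$ for all $t$. With $\|\psi\|=\|u\|=\psi(u)=1$, put $S=\psi^{-1}(\mathbb R\setminus U)$ and $J=(D\circ\psi)|_S$. Then $d_S^J=D\circ\psi$, whose Clarke subdifferential at $0$ lies in the segment $[0,\psi]$. But $-\psi$ is a Fréchet subgradient of $J+\delta_S$ at each point $(2^{-n}+8^{-n})u$ with $n\ge n_0$. It is therefore a limiting and a Clarke subgradient of $J+\delta_S$ at $0$.

Finally, we show that the perturbation $J$ is essential.

*Example 3.1* Let $\dim X=\infty$. Let $\mathcal N$ consist of the functions that majorize $-P$ near $0$, for some finite sum $P$ of squares of continuous linear functionals. The corresponding elementary subdifferential satisfies $0\in\partial(-\psi^2)(0)$ for all $\psi$. Each $P$ vanishes on a line, so $0\notin\partial(-\|\cdot\|^2)(0)$. Thus $\partial$ does not contain $\partial^P$ and is not radial.

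Nevertheless, (F) holds with $J=0$ for every closed set and every equivalent norm. Let $0\in S$ and $\psi\in\partial\delta_S(0)\cap\mathbb B^*$. Then $\psi\le P$ on $S$ near $0$, for some $P$ as above, and $P\le M\|\cdot\|^2$ for some $M>0$. If $z$ is small and $y\in S$ satisfies $\|z-y\|<\psi(z)$, then $y$ is small and
$$\psi(z)-\|z-y\|\le\psi(y)\le P(y)\le2P(z)+2M\psi(z)^2.$$
For all other $y\in S$, the left side is nonpositive. Hence $d_S^0-\psi\ge-2P-2M\psi^2$ near $0$, and $\psi\in\partial d_S^0(0)$. So Theorem 3.1(2) and Corollary 3.2, which hold with any $L\in(0,1)$, both fail with $L=0$.
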